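# SECOND-ORDER SENSITIVITY OF PROPER PERTURBATION MAPS IN BANACH SPACES: QUASIANALYTIC OBJECTIVES AND AN EXACT QUALIFICATION CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask when the minimal points of the second-order contingent derivative of a feasible-set map belong to the derivative of its proper perturbation map. Decisions and parameters are finite dimensional, the objective space is a Banach space ordered by a closed convex cone with a base, and no domination property is assumed. Suppose that the feasible sets are closed and locally bounded, and that the objective is analytic or lies in a quasianalytic Denjoy–Carleman class. Then the inclusion holds for every such cone. For locally proper points no qualification is needed, and for globally proper points a horizon condition, weaker than the radial-asymptotic one, suffices. The same is true for any closed-valued feasible-set map if the cone has a compact base. For every cone without a compact base and every non-quasianalytic class, both conclusions can fail. For fully regular cones, closed separable values and a nonzero first-order parameter direction, we also find the condition that is necessary and sufficient for the global inclusion to hold under all additional closed constraints.

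**Key words:** *proper perturbation map, second-order contingent derivative, radial-asymptotic derivative, Henig efficiency, quasianalytic class, fully regular cone*

**Mathematics Subject Classification:** *90C31, 90C29, 49J53, 26E10, 46B40*

## 1 Introduction

Sensitivity analysis in vector optimization compares the derivative of the efficient frontier with the efficient points of the derivative of the feasible-set map $F$. The use of contingent derivatives for this purpose goes back to Tanino [16]. Shi [15] introduced a qualification based on the TP-derivative, and properly efficient points were treated in [11]. Second- and higher-order versions are found in [5, 19]. Tung [17] introduced the second-order radial-asymptotic derivative $D_S^2F$ and proved the following for the proper perturbation map $P$ (see Section 2 for notation).

**Proposition 5.7 of [17].** *Let the objective space be $\mathbb R^q$, and let $F$ be $K$-dominated by $P$ near $u_0$. Then*
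$$\mathrm{PrMin}_K D^2F(u)\subseteq D^2P(u), \tag{1.1}$$
*provided that $F$ is second-order directionally compact or*
$$D^2_SF(0)\cap(-K)=\{0\}. \tag{1.2}$$

Later work treats Borwein perturbation maps [13] and, in Banach spaces, derivatives defined with the weak topology [18]. In finite dimensions, equalities for the derivative of the frontier are obtained in [1, 12] under semi-derivability and uniform efficiency assumptions. We study only inclusions, and our results do not contain those equalities.

Each hypothesis of the quoted proposition is restrictive. Finite dimensionality enters through the compact base of $K$, which excludes the pointwise orders of $L^r[0,1]$ and $C[0,1]$. Domination forces every efficient value to be proper. Both qualifications fail already for $F(z)=[-z^2,\infty)$. Motivated by this, we prove the following for a closed convex cone $K$ with a base in a Banach space.

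1. Let $K$ have a compact base and $F$ have closed values, or let the objective be quasianalytic with closed, locally bounded feasible sets. Then domination can be dropped, and $\mathrm{PrMin}_K$ in (1.1) can be enlarged to $\mathrm{Min}_K$. For locally proper points the qualification can be dropped too, and for globally proper points it can be weakened (Theorem 5.1).
2. This alternative is exact. The results hold throughout a Denjoy–Carleman class of objectives if and only if the class is quasianalytic or $K$ has a compact base (Theorem 5.3).
3. Let $F$ have closed separable values, let $K$ be fully regular and let $\overline u\ne0$. Then (1.1) holds for all closed-valued restrictions of $F$ if and only if $F$ is *sectionally compact* (Theorem 4.3). Full regularity is exactly the condition on $K$ under which closed values and directional compactness imply (1.1) (Proposition 4.4).

Several tools are borrowed. Approximation by minimal points for dilated cones is due to Henig [8] and was developed in [3, 7]. In $\mathbb R^q$ it is what lets closedness replace domination. Our existence lemma uses the Brézis–Browder iteration [4], and horizon limits are as in [14]. The treatment of quasianalytic objectives combines resolution of singularities [2] with the finite generation argument familiar from Bautin ideals [6].

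Section 2 fixes notation and gives the existence lemma. Section 3 proves the compactness property that replaces the compact base. Section 4 is devoted to qualification conditions, and Section 5 contains the main sensitivity theorem and its converse.

## 2 Preliminaries

Throughout, $Y$ is a real Banach space with closed unit ball $B_Y$, and $d(y,A)$ is the distance from $y$ to $A$. The cone $K\ne\{0\}$ is closed and convex and has a convex base. Equivalently, there is $\varphi\in Y^*$ with $\|\varphi\|=1$ and $\varphi>0$ on $K\setminus\{0\}$. We fix such a $\varphi$. The cone has a compact base if and only if $K\cap B_Y$ is compact.

The cone $K$ is *fully regular* [10] if every norm-bounded $K$-increasing sequence converges. It suffices that every such sequence have a cluster point. Indeed, a cluster point dominates all terms and is therefore unique, and every subsequence has one. In particular, cones with a compact base are fully regular. So is $L^r_+[0,1]$ for $1\le r<\infty$.

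For a convex cone $C$ and $A\subseteq Y$, put $\mathrm{Min}_CA=\{a\in A: A\cap(a-C)=\{a\}\}$. A convex cone $C\ne Y$ is *dilating* if $K\setminus\{0\}\subseteq\mathrm{int}\,C$. Finite intersections of dilating cones are dilating. The set of Henig properly efficient points is
$$\mathrm{PrMin}_KA=\bigcup\{\mathrm{Min}_CA: C\text{ is dilating}\}.$$
It is always empty for a cone without a base, so our standing assumption loses nothing. We write $a\in\mathrm{Min}^{\rm loc}_KA$ if $a\in\mathrm{Min}_K(A\cap U)$ for some neighborhood $U$ of $a$, and define $\mathrm{PrMin}^{\rm loc}_KA$ in the same way. The definition of proper efficiency in [17] is phrased locally, whereas the proofs in its Section 5 use the global notion. We treat both.

For $\varepsilon>0$, let
$$K_\varepsilon=\{y\in Y: d(y,K)\le\varepsilon\varphi(y)\}.$$
These are closed dilating cones, they decrease to $K$ as $\varepsilon\downarrow0$, and $\varphi>0$ on $K_\varepsilon\setminus\{0\}$.

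**Lemma 2.1.** *Let $A$ be closed, $a\in A$, $\varepsilon>0$, and let $C$ be a dilating cone with $A\cap(a-C)$ bounded. If $A$ is compact or $K$ is fully regular, then there is $p\in\mathrm{PrMin}_KA$ with $a-p\in C\cap K_\varepsilon$.*

*Proof.* Put $\rho(y)=d(y,Y\setminus C)$ and $C'=\{y\in K_\varepsilon:d(y,K)\le\rho(y)\}$. This is a closed cone with $K\setminus\{0\}\subseteq\mathrm{int}\,C'$. A nonzero $y\in C'$ satisfies $\rho(y)>0$: otherwise $y\in K\setminus\{0\}$, where $\rho$ is positive. So $C'\setminus\{0\}\subseteq\mathrm{int}\,C$. Since $\rho$ is superadditive on $\mathrm{int}\,C$, the cone $C'$ is convex, and hence dilating. It suffices to find a point of $\mathrm{Min}_{C'}A$ in $S_0=A\cap(a-C')$.

If $A$ is compact, take a minimizer of $\varphi$ on $S_0$. If $K$ is fully regular, start from $a_0=a$ and choose
$$a_{j+1}\in S_j:=A\cap(a_j-C')\quad\text{with}\quad\varphi(a_{j+1})\le\inf\varphi(S_j)+2^{-j}.$$
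The sequence $(a_j)$ is bounded, and $c_j=a_j-a_{j+1}\in K_\varepsilon$, so $\sum\varphi(c_j)<\infty$. Write $c_j=k_j+r_j$ with $k_j\in K$ and $\|r_j\|\le2\varepsilon\varphi(c_j)$. Then $\sum r_j$ converges. The partial sums of $\sum k_j$ are therefore bounded and increasing, so they converge too. Thus $a_j\to p\in\bigcap_jS_j$. If $y\in A\cap(p-C')$, then $y\in S_j$ for all $j$. This gives $\varphi(y)\ge\varphi(p)$, and so $y=p$. □

Consider the parameterized problem
$$\min{}_K f(x,z)\quad\text{subject to }x\in X(z),$$
where $f:\mathbb R^l\times\mathbb R^p\to Y$ and $X:\mathbb R^p\rightrightarrows\mathbb R^l$. Its feasible-set map and proper perturbation maps are
$$F(z)=f(X(z),z),\qquad P(z)=\mathrm{PrMin}_KF(z),\qquad P^{\rm loc}(z)=\mathrm{PrMin}^{\rm loc}_KF(z).$$
Statements that do not mention $f$ and $X$ apply to any map $F:\mathbb R^p\rightrightarrows Y$.

Fix $y_0\in F(u_0)$, $(\overline u,\overline v)\in\mathbb R^p\times Y$ and $u\in\mathbb R^p$. These data are suppressed in the notation. Assumptions on the values of $F$ are needed only near $u_0$. For $G:\mathbb R^p\rightrightarrows Y$, put
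$$\Delta G(t,u')=\frac2{t^2}\Big(G\big(u_0+t\overline u+\tfrac12t^2u'\big)-y_0-t\overline v\Big).$$
A sequence $(t_n,u_n)$ is *admissible* if $t_n\to0^+$ and $u_n\to u$. We then write $A_n=\Delta F(t_n,u_n)$. Efficiency commutes with translations and positive dilations, so
$$\Delta P(t_n,u_n)=\mathrm{PrMin}_KA_n,\qquad \Delta P^{\rm loc}(t_n,u_n)=\mathrm{PrMin}^{\rm loc}_KA_n.$$

**Definition 2.2** (see [17] for (i)–(iv)).

(i) The *second-order contingent derivative* $D^2G(u)$ is the set of norm limits of sequences $v_n\in\Delta G(t_n,u_n)$ with $(t_n,u_n)$ admissible. We use this formula whether or not $y_0\in G(u_0)$.

(ii) The *second-order radial-asymptotic derivative* at $0$, denoted $D^2_SF(0)$, is the set of limits of sequences $v_n$ with
$$y_0+t_n\overline v+\tfrac12t_nr_nv_n\in F\big(u_0+t_n\overline u+\tfrac12t_nr_nu_n'\big),$$
where $t_n\to0^+$, $r_n>0$, $u'_n\to0$ and $t_nr_nu_n'\to0$.

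(iii) $F$ is *second-order directionally compact* if, for every admissible sequence, every sequence $w_n\in A_n$ has a convergent subsequence.

(iv) $F$ is *$K$-dominated by $P$ near $u_0$* if $F(z)\subseteq P(z)+K$ for all $z$ near $u_0$.

(v) The *horizon derivative* $D^2_\infty F(u)$ is the set of limits of sequences $\lambda_nw_n$, where $\lambda_n\to0^+$, $w_n\in A_n$ and $(t_n,u_n)$ is admissible.

**Remark 2.3.** Taking $r_n=t_n/\lambda_n$ and $u_n'=\lambda_nu_n$ shows that $D^2_\infty F(u)\subseteq D^2_SF(0)$. Directional compactness gives $D^2_\infty F(u)\subseteq\{0\}$. Hence each of the two qualifications of [17] implies the *horizon condition*
$$D^2_\infty F(u)\cap(-K)\subseteq\{0\}. \tag{H}$$

## 3 Second-Order Radial Compactness

In this section, we show that the directions of a quasianalytic map of finitely many variables form a relatively norm-compact set over each bounded set, even near the zeros of the map.

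A *weight sequence* is a sequence $1=M_0\le M_1\le\cdots$ with $M_k^2\le M_{k-1}M_{k+1}$ and $\sup_{k\ge1}(M_{k+1}/M_k)^{1/k}<\infty$. A smooth map $h$ from an open subset of $\mathbb R^N$ to a Banach space is *of class $C^M$* if on each compact set there are constants $A,B$ with
$$\|\partial^\alpha h\|\le AB^{|\alpha|}|\alpha|!\,M_{|\alpha|}\quad\text{for all }\alpha.$$
We call $M$ and $C^M$ *quasianalytic* if
$$\sum_{k\ge0}\mu_k=\infty,\qquad\text{where }\mu_k=\frac{M_k}{(k+1)M_{k+1}}.$$
The choice $M_k=1$ gives the real analytic maps. The choice $M_k=(\log(k+e))^k$ gives a larger quasianalytic class. The Gevrey classes, $M_k=(k!)^s$ with $s>0$, are not quasianalytic.

We use three known facts about real-valued functions, for $M$ quasianalytic; see [2, Sections 3–5].

**(Q1)** The class $C^M$ contains the polynomials and is closed under sums, products, partial derivatives and composition.

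**(Q2)** (Denjoy–Carleman) A function of class $C^M$ on a connected open set vanishes identically if its Taylor series vanishes at one point.

**(Q3)** (Resolution of singularities) Let $g:\mathbb R^N\to\mathbb R$ be of class $C^M$ and not identically zero near $a$. There are finitely many maps $\sigma_j:U_j\to\mathbb R^N$ of class $C^M$, with $U_j\subseteq\mathbb R^N$ open, and compact sets $L_j\subseteq U_j$, such that $\bigcup_j\sigma_j(L_j)$ is a neighborhood of $a$. Moreover, each point of $U_j$ is the center of $C^M$ coordinates $\eta$ in which $g\circ\sigma_j=\eta^\gamma\omega(\eta)$, where $\gamma$ is a multi-index and $\omega$ is smooth and nowhere zero.

**Proposition 3.1.** *Let $M$ be quasianalytic and $h:\mathbb R^N\to Y$ be of class $C^M$. If $(\xi_n)$ is bounded and $h(\xi_n)\ne0$ for all $n$, then $h(\xi_n)/\|h(\xi_n)\|$ has a norm-convergent subsequence.*

*Proof.* We may assume that $\xi_n\to a$. The Taylor series at $a$ of the functions $\ell\circ h$, $\ell\in Y^*$, generate an ideal $I$ in the ring of formal power series. By (Q2), $I\ne0$. This ring is Noetherian, so $I$ is generated by the series of finitely many functions $\ell_1\circ h,\dots,\ell_m\circ h$. The function
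$$g=\sum_{i=1}^m(\ell_i\circ h)^2$$
is then not identically zero near $a$, and (Q3) applies.

After passing to a subsequence, $\xi_n=\sigma(b_n)$ for one of the maps $\sigma=\sigma_j$, with $b_n\to b\in L_j$ and $\sigma(b)=a$. Take the coordinates $\eta$ of (Q3) on a small open cube $V$ centered at $b$, and write $\widetilde h=h\circ\sigma$. Since $g\ge0$, we have $\gamma=2\beta$ for some multi-index $\beta$, and
$$\sum_{i=1}^m(\ell_i\circ\widetilde h)^2=\eta^{2\beta}\omega(\eta),\qquad\omega>0. \tag{3.1}$$
Thus $|\ell_i\circ\widetilde h|\le c|\eta^\beta|$ near $0$. It follows that $\partial_k^s(\ell_i\circ\widetilde h)$ vanishes near $0$ on $\{\eta_k=0\}$ whenever $s<\beta_k$. Hence the Taylor series of $\ell_i\circ\widetilde h$ at $0$ is divisible by $\eta^\beta$.

Now let $\ell\in Y^*$ be arbitrary. The series of $\ell\circ h$ at $a$ is a combination of the series of the $\ell_i\circ h$, with formal power series as coefficients. Substituting the Taylor series of $\sigma$ at $b$, we see that the series of $\ell\circ\widetilde h$ at $0$ is also divisible by $\eta^\beta$. So, for $s<\beta_k$, the restriction of $\partial_k^s(\ell\circ\widetilde h)$ to $V\cap\{\eta_k=0\}$ has zero Taylor series at $0$. By (Q1) and (Q2), it vanishes identically.

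The cube $V$ does not depend on $\ell$. By the Hahn–Banach theorem,
$$\partial_k^s\widetilde h=0\quad\text{on }V\cap\{\eta_k=0\}\qquad(1\le k\le N,\ s<\beta_k).$$
Taylor's formula with integral remainder, applied in each variable in turn, gives $\widetilde h=\eta^\beta H$ with $H:V\to Y$ norm-continuous. By (3.1) and continuity, $\sum_i(\ell_i\circ H)^2=\omega$, so $H(0)\ne0$. For large $n$ we therefore have
$$\frac{h(\xi_n)}{\|h(\xi_n)\|}=\pm\frac{H(b_n)}{\|H(b_n)\|}.$$
This converges along any subsequence on which the sign is constant. □

**Definition 3.2.** The map $F$ is *radially compact* if the following holds for every admissible sequence and every $v\in Y$: whenever $w_n\in A_n$ and $d(v-w_n,K)=o(1+\|w_n\|)$, the sequence $w_n/(1+\|w_n\|)$ has a convergent subsequence.

Subsequences of admissible sequences are admissible. Hence, for radially compact $F$, such a sequence $(w_n)$ is relatively compact whenever it is bounded.

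**Proposition 3.3.** *The map $F$ is radially compact in each of the following cases:*

(i) *$K$ has a compact base;*

(ii) *$f$ belongs to a quasianalytic class $C^M$, and the sets $X(z)$ lie in one bounded set for $z$ near $u_0$.*

*Proof.* (i) Choose $c_n\in K$ with $\|v-w_n-c_n\|=o(1+\|w_n\|)$. Then $c_n/(1+\|w_n\|)$ is a bounded sequence in $K$, so it is relatively compact. The same holds for $v/(1+\|w_n\|)$, and the claim follows.

(ii) Put $h(x,z,t)=f(x,z)-y_0-t\overline v$, which is of class $C^M$. We have $w_n=2t_n^{-2}h(x_n,z_n,t_n)$ with $z_n\to u_0$ and $x_n\in X(z_n)$. If $w_n=0$ infinitely often, we are done. Otherwise Proposition 3.1 gives a convergent subsequence of $w_n/\|w_n\|$, and we pass to a further subsequence along which $\|w_n\|/(1+\|w_n\|)$ converges. □

## 4 Second-Order Qualification Conditions

In this section, we identify the qualification needed for the global map $P$ and give ways of checking it.

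**Definition 4.1.** The map $F$ is *sectionally compact* if, for every admissible sequence and every convergent sequence $v_n\in A_n$, there are dilating cones $C_n$ such that every sequence $w_n\in A_n\cap(v_n-C_n)$ is relatively compact.

A directionally compact map is sectionally compact, with any choice of $C_n$.

**Proposition 4.2.** *Let $F$ be sectionally compact, and assume one of the following:*

(a) *$F$ has closed values and $K$ is fully regular;*

(b) *$F$ has compact values;*

(c) *$F$ is $K$-dominated by $P$ near $u_0$.*

*Then*
$$D^2F(u)\subseteq D^2P(u)+K\qquad\text{and}\qquad\mathrm{Min}_KD^2F(u)=\mathrm{Min}_KD^2P(u). \tag{4.1}$$
*In particular, $\mathrm{Min}_KD^2F(u)\subseteq D^2P(u)$, and (1.1) holds.*

*Proof.* Let $v\in D^2F(u)$ be the limit of $v_n\in A_n$, and take $C_n$ from Definition 4.1. The sections $A_n\cap(v_n-C_n)$ are bounded for large $n$, since otherwise they would contain an unbounded selection. For large $n$ there is
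$$p_n\in\mathrm{PrMin}_KA_n\quad\text{with}\quad v_n-p_n\in C_n\cap K_{1/n}.$$
This follows from Lemma 2.1 in cases (a) and (b), and directly from domination in case (c). Along a subsequence, $p_n\to p\in D^2P(u)$. Since $d(v_n-p_n,K)\le\|v_n-p_n\|/n\to0$, we get $v-p\in K$.

Thus $D^2P(u)\subseteq D^2F(u)\subseteq D^2P(u)+K$. As $K$ is pointed, the two derivatives have the same minimal points. □

A *restriction* of $F$ is a map $G$ with closed, possibly empty, values such that $G(z)\subseteq F(z)$ for all $z$ and $y_0\in G(u_0)$. It corresponds to adding the constraint $f(x,z)\in G(z)$. We write $P_G$ for its proper perturbation map. The next result shows that sectional compactness is the weakest sufficient condition that passes to restrictions.

**Theorem 4.3.** *Let $\overline u\ne0$. Let $F$ have separable values and satisfy* (a) *or* (b) *of Proposition 4.2. The following are equivalent:*

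(i) *$F$ is sectionally compact;*

(ii) *(4.1) holds for $(G,P_G)$, for every restriction $G$ of $F$;*

(iii) *(1.1) holds for $(G,P_G)$, for every restriction $G$ of $F$.*

*Proof.* Restrictions inherit sectional compactness, (a) and (b). Hence (i) implies (ii), which implies (iii).

Assume (iii). Fix an admissible sequence and $v_n\in A_n$ with $v_n\to v$, and put $S_n(C)=A_n\cap(v_n-C)$. Call a set *$n$-essential* if it meets $S_n(C)$ for every dilating cone $C$. Say that a family $(E_n)_{n\in J}$, with $J\subseteq\mathbb N$ infinite, *escapes* if each point of $Y$ has a neighborhood meeting $E_n$ for only finitely many $n$.

*Step 1. No family of closed $n$-essential sets $E_n$ escapes.* Suppose that one does. After discarding finitely many indices, we may replace $E_n$ by $E_n\cap A_n$ and assume that $v_n\notin E_n$. Then
$$v_n\notin\mathrm{PrMin}_K(E_n\cup\{v_n\}). \tag{4.2}$$
Since $\overline u\ne0$, we may also shrink $J$ so that the points $z_n=u_0+t_n\overline u+\frac12t_n^2u_n$, $n\in J$, are distinct and different from $u_0$. Define a restriction by
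$$G(u_0)=\{y_0\},\qquad G(z_n)=y_0+t_n\overline v+\tfrac12t_n^2\big(E_n\cup\{v_n\}\big)\quad(n\in J),$$
and $G(z)=\emptyset$ elsewhere. Clearly $v\in D^2G(u)$.

Let $(s_j,u_j')$ be admissible and let $w_j'\in\Delta G(s_j,u_j')$ converge to $w$. For large $j$,
$$u_0+s_j\overline u+\tfrac12s_j^2u_j'=z_{n_j},\qquad\text{where }n_j\to\infty.$$
Write $\tau_j=t_{n_j}$. Subtracting $u_0$ and taking norms gives $s_j/\tau_j\to1$. The identity $(\tau_j-s_j)\overline u=\frac12(s_j^2u_j'-\tau_j^2u_{n_j})$ then gives $(\tau_j-s_j)/\tau_j^2\to0$. The element of $E_{n_j}\cup\{v_{n_j}\}$ corresponding to $w_j'$ is
$$w_j=\frac{s_j^2}{\tau_j^2}w_j'-\frac{2(\tau_j-s_j)}{\tau_j^2}\overline v,$$
and it converges to $w$. Since the family escapes, $w_j=v_{n_j}$ for large $j$. Hence $D^2G(u)=\{v\}$, and (4.2) gives $D^2P_G(u)=\emptyset$. This contradicts (iii).

*Step 2. Choice of the cones.* Let $(a_i)$ be dense in $\bigcup_nA_n$. For fixed $\delta>0$, the sets
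$$E_n=\{y\in A_n:\|y-a_i\|\ge\delta\ \text{ for all }i\le n\}$$
are closed for large $n$, and they escape. By Step 1, $E_n$ is not $n$-essential for large $n$. Letting $\delta$ decrease slowly, we obtain $\delta_n\to0$ such that, for large $n$, some section $S_n(C)$ is covered by finitely many closed balls of radius $\delta_n$.

For each of these balls that is not $n$-essential, choose a dilating cone whose section misses it. Let $C_n$ be the intersection of $C$ with these finitely many cones. Then $S_n(C_n)$ is covered by $n$-essential closed balls of radius $\delta_n$. For the remaining finitely many $n$, choose $C_n$ arbitrarily.

*Step 3. Compactness.* Suppose that a sequence $w_n\in S_n(C_n)$ has a subsequence with no cluster point. Along it, choose an $n$-essential closed ball of radius $\delta_n$ containing $w_n$. These balls escape, contrary to Step 1. This proves (i). □

Full regularity in (a) cannot be weakened, even under the stronger qualification of [17].

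**Proposition 4.4.** *The inclusion (1.1) holds for all closed-valued, second-order directionally compact maps if and only if $K$ is fully regular.*

*Proof.* Sufficiency follows from Proposition 4.2. If $K$ is not fully regular, there is a bounded increasing sequence $(k_j)$ with no cluster point. The set $E=\{-k_j:j\in\mathbb N\}$ is closed and bounded and has no minimal point.

Take $F(z)=|z|^3E$ for $z\in\mathbb R$, with $(u_0,y_0)=(0,0)$ and $(\overline u,\overline v)=(1,0)$. Every sequence $w_n\in A_n$ tends to $0$, so $F$ is directionally compact and $D^2F(u)=\{0\}$. But $P(z)=\emptyset$ for $z\ne0$, so $D^2P(u)=\emptyset$. □

For radially compact maps, sectional compactness follows from simpler conditions. Besides (H), we consider the following one.

**(B)** For every admissible sequence and every convergent sequence $v_n\in A_n$, every sequence $w_n\in A_n\cap(v_n-K)$ is bounded.

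**Proposition 4.5.** *Let $F$ be radially compact.*

(i) *If* (H) *holds, then $F$ is sectionally compact.*

(ii) *If $F$ has compact values, then $F$ is sectionally compact if and only if* (B) *holds.*

*Proof.* Let $v_n\in A_n$ converge to $v$.

(i) Take $C_n=K_{1/n}$ and $w_n\in A_n\cap(v_n-C_n)$. Then
$$d(v-w_n,K)\le\|v-v_n\|+\|v_n-w_n\|/n=o(1+\|w_n\|).$$
Suppose that $\|w_n\|\to\infty$ along a subsequence. By radial compactness, $w_n/(1+\|w_n\|)$ has a cluster point $w$ of norm one. The estimate gives $w\in-K$, and $w\in D^2_\infty F(u)$ by definition. This contradicts (H). So $(w_n)$ is bounded, and hence relatively compact.

(ii) Necessity is clear, since $K\subseteq C_n$. Conversely, for each large $n$, the compact sets $A_n\cap(v_n-K_\varepsilon)$ decrease to $A_n\cap(v_n-K)$ as $\varepsilon\downarrow0$. Choose $C_n=K_{\varepsilon_n}$ such that
$$A_n\cap(v_n-C_n)\subseteq\big(A_n\cap(v_n-K)\big)+\tfrac1nB_Y.$$
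Sequences from $A_n\cap(v_n-K)$ are bounded by (B), and so relatively compact by radial compactness. The same is then true of sequences from $A_n\cap(v_n-C_n)$. □

**Example 4.6.** Let $Y=\mathbb R^2$, $K=\mathbb R^2_+$, $(u_0,y_0)=(0,0)$ and $(\overline u,\overline v)=(1,0)$. For $F(z)=\{(0,0),(-|z|,z^2)\}$, the two points are incomparable when $z\ne0$, so (B) holds. However, $(-1,0)\in D^2_\infty F(u)$, so (H) fails. For $F(z)=\{(0,0),(-|z|,0)\}$, we have $D^2F(u)=\{0\}$ and $D^2P(u)=\emptyset$. Thus the global map does need a qualification.

## 5 Sensitivity Analysis in Nonconvex Vector Optimization

We now state the main result. It assumes no domination and no convexity. In case (b), it places no condition on $K$ beyond the standing one, and no smoothness or constraint qualification on $X$.

**Theorem 5.1.** *Assume one of the following:*

(a) *$K$ has a compact base and $F$ has closed values;*

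(b) *$f$ belongs to a quasianalytic class $C^M$, and for $z$ near $u_0$ the sets $X(z)$ are closed and lie in one bounded set.*

*Then the following assertions hold.*

(i) *Without any qualification,*
$$\mathrm{Min}^{\rm loc}_KD^2F(u)\subseteq D^2P^{\rm loc}(u). \tag{5.1}$$

(ii) *If* (H) *holds, in particular if (1.2) holds or $F$ is second-order directionally compact, then*
$$D^2F(u)\subseteq D^2P(u)+K\qquad\text{and}\qquad\mathrm{Min}_KD^2F(u)=\mathrm{Min}_KD^2P(u)\subseteq D^2P(u).$$

(iii) *Suppose that $F$ has compact values, as it does in case* (b)*. Then* (H) *can be replaced by* (B) *in* (ii)*. If also $\overline u\ne0$, then* (B) *is necessary and sufficient for (1.1) to hold for every restriction of $F$.*

*Proof.* By Proposition 3.3, $F$ is radially compact. In case (a) the cone is fully regular, and in case (b) the values of $F$ are compact. So (ii) follows from Remark 2.3 and Propositions 4.5(i) and 4.2. Assertion (iii) follows from Propositions 4.5(ii) and 4.2 and Theorem 4.3.

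To prove (i), let $v\in\mathrm{Min}^{\rm loc}_KD^2F(u)$. Choose a closed ball $U$ of positive radius centered at $v$ such that
$$D^2F(u)\cap U\cap(v-K)=\{v\}.$$
Let $v_n\in A_n$ converge to $v$. For large $n$, Lemma 2.1 applied to $A_n\cap U$ gives
$$p_n\in\mathrm{PrMin}_K(A_n\cap U)\quad\text{with}\quad v_n-p_n\in K_{1/n}.$$
The sequence $(p_n)$ is bounded and $d(v-p_n,K)\to0$. By radial compactness, a subsequence converges. Its limit lies in $D^2F(u)\cap U\cap(v-K)$, so it equals $v$. Along this subsequence, $p_n\in\mathrm{int}\,U$ eventually, and hence $p_n\in\mathrm{PrMin}^{\rm loc}_KA_n$. Therefore $v\in D^2P^{\rm loc}(u)$. □

**Remark 5.2.** (i) If the values of $F$ are also convex, then $P^{\rm loc}=P$. In that case (5.1) gives the global inclusion with no qualification.

(ii) For a cone with a compact base, Theorem 5.1(ii) remains true if closedness of the values is replaced by domination: use Proposition 4.2(c). Thus Proposition 5.7 of [17] is contained in our results.

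The next theorem shows that the alternative in Theorem 5.1 cannot be improved, even if domination is restored.

**Theorem 5.3.** *Let $M$ be a weight sequence. Consider all problems, with arbitrary $l$, $p$, base point and directions, in which $f$ is of class $C^M$ and the sets $X(z)$ are closed and lie in one bounded set for $z$ near $u_0$. The following are equivalent:*

(i) *$K$ has a compact base or $M$ is quasianalytic;*

(ii) *(5.1) holds for all these problems;*

(iii) *(1.1) holds for all those problems that satisfy (1.2) and in which $F$ is $K$-dominated by $P$ near $u_0$.*

*Proof.* In these problems $F$ has compact values, so Theorem 5.1 shows that (i) implies (ii) and (iii). Suppose that (i) fails. We construct one problem, with $l=p=1$, that violates both (ii) and (iii).

*Step 1. Directions in $K$.* The unit sphere of $K$ is closed and not compact, hence not totally bounded. So there is $\delta\in(0,1]$ such that every finite dimensional subspace is at distance at least $\delta$ from some unit vector of $K$. Inductively, choose $c_n\in K$ with
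$$\|c_n\|=1,\qquad d(c_n,E_{n-1})\ge\delta,\qquad\text{where }E_n=\mathrm{span}\{c_1,\dots,c_n\},\ E_0=\{0\}.$$

*Step 2. Smooth step functions.* We use [9, Theorem 1.3.5]. It states that if $a_0\ge a_1\ge\cdots>0$ and $a=\sum a_j<\infty$, then there is a smooth $\chi\ge0$, supported in $[0,a]$, with $\int\chi=1$ and $|\chi^{(k)}|\le2^k/(a_0\cdots a_k)$.

The sequence $(\mu_j)$ is nonincreasing and summable. Take $a_j=\min\{s,\mu_j\}$ with $s>0$. Then $a\to0$ as $s\to0$, and $a_j=\mu_j$ for large $j$. Also $\mu_0\cdots\mu_{k-1}=1/(k!M_k)$. Integrating and translating $\chi$, we obtain nondecreasing smooth functions $\theta_n$ and constants $R_n\ge1$ with
$$\theta_n=0\ \text{ on }\big(-\infty,\tfrac1{n+1}\big],\qquad\theta_n=1\ \text{ on }\big[\tfrac1n,\infty\big),\qquad|\theta_n^{(k)}|\le R_n2^kk!M_k\quad(k\ge0).$$

*Step 3. The objective.* Choose $\varepsilon_n>0$ with $\varepsilon_nR_n\le2^{-n}$ and $\varepsilon_{n+1}\le\varepsilon_n/(n+1)$, and put
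$$g(x)=-\sum_{n\ge1}\varepsilon_n\theta_n(x)c_n.$$
The map $g:\mathbb R\to Y$ is of class $C^M$ and is $K$-nonincreasing. Moreover, $g(0)=0$, and $\varphi(g(x))<0$ for $x>0$. We claim that
$$g(x_j)/\|g(x_j)\|\ \text{ has no cluster point whenever }x_j\to0^+. \tag{5.2}$$

For $x\in[\frac1{n+1},\frac1n]$, we have $-g(x)=\lambda c_n+\kappa c_{n+1}+r$, where
$$\lambda\ge0,\qquad\kappa=\varepsilon_{n+1},\qquad\|r\|\le\frac{2\kappa}{n+2}.$$
The distance from $\lambda c_n+\kappa c_{n+1}$ to $E_{n-1}$ is at least $\delta\kappa$ and at least $\delta\lambda-\kappa$. It is therefore at least $\delta^2(\lambda+\kappa)/3$. Since $\|g(x)\|\le2(\lambda+\kappa)$, we obtain
$$d\big(g(x)/\|g(x)\|,E_{n-1}\big)\ge\delta^2/12\quad\text{for large }n.$$
A cluster point in (5.2) would thus have distance at least $\delta^2/12$ from every $E_m$. It would also belong to the closure of $\bigcup_mE_m$, which is impossible. This proves (5.2).

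*Step 4. The problem.* Let
$$f(x,z)=g(x),\qquad X(z)=\{x\in[0,1]:-\varphi(g(x))\le z^2\},$$
with $(u_0,y_0)=(0,0)$ and $(\overline u,\overline v)=(1,0)$. For small $|z|$, we have $X(z)=[0,\rho(z)]$, where $\varphi(g(\rho(z)))=-z^2$ and $\rho(z)\to0$ as $z\to0$.

The set $F(z)$ is a monotone arc with least element $m(z)=g(\rho(z))$. Every other point of the arc is a limit of points strictly below it. Hence
$$P(z)=P^{\rm loc}(z)=\{m(z)\},\qquad F(z)\subseteq P(z)+K,\qquad\|m(z)\|\ge z^2.$$
A nonzero element of $D^2F(u)$ or of $D^2_SF(0)$ would be a limit of positive multiples of $g(x_j)$ with $x_j\to0^+$. This is excluded by (5.2). Since $0\in F(z)$ for all $z$,
$$D^2F(u)=D^2_SF(0)=\{0\}.$$
So domination and (1.2) hold. On the other hand, for small $t$ and $u'$ near $u$, the only element of $\Delta P(t,u')$ has norm at least $2(1+\frac12tu')^2$. As $D^2P(u)\subseteq D^2F(u)=\{0\}$, we conclude that $D^2P(u)=D^2P^{\rm loc}(u)=\emptyset$. Both (1.1) and (5.1) fail. □

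In the last example Theorem 5.1 applies, although every hypothesis of Proposition 5.7 of [17] fails.

**Example 5.4.** Let $Y=C[0,1]$, let $K$ be the cone of nonnegative functions, and let $\varphi(y)=\int_0^1y$. This cone has no compact base and is not fully regular. Put
$$f(x,z)(s)=e^{(x_1-s)^2}+x_2-z^2,\qquad X(z)=[0,1]^2.$$
The map $f$ is analytic, and its range spans an infinite dimensional space. Take $u_0=0$, $x^0=(\frac12,0)$, $y_0=f(x^0,0)$ and $(\overline u,\overline v)=(1,0)$.

By strict convexity and symmetry in $x_1$, the point $x^0$ is the unique minimizer of $\varphi(f(\cdot,0))$ on the square. Hence $y_0\in P(0)$, and $\varphi\ge-2(1+\frac12tu')^2$ on $\Delta F(t,u')$. It follows that $\varphi\ge0$ on $D^2_\infty F(u)$, so (H) holds.

Let $\psi(s)=(1-2s)e^{(s-1/2)^2}$. The derivative of $f(\cdot,0)$ at $x^0$ is the injective map $(\lambda,\kappa)\mapsto\lambda\psi+\kappa$. Bounded difference quotients therefore come from points $x=x^0+O(t^2)$, and
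$$D^2F(u)=\{\lambda\psi+\kappa-2:\lambda\in\mathbb R,\ \kappa\ge0\}.$$
Since $\varphi(\psi)=0$, Theorem 5.1(ii) gives
$$\mathrm{Min}_KD^2P(u)=\mathrm{Min}_KD^2F(u)=\{\lambda\psi-2:\lambda\in\mathbb R\}.$$

Condition (1.2) fails, because the constant function $-2$ lies in $D^2_SF(0)$. Directional compactness fails, because the diameter of $A_n$ tends to infinity. Finally, $y=f((0,0),z)$ is efficient in $F(z)$, as evaluation at $s=0$ shows. It is not proper, since
$$\frac{y-f((x_1,0),z)}{x_1}\longrightarrow 2se^{s^2}\in K\setminus\{0\}\qquad(x_1\to0^+).$$
Thus domination fails at every value of the parameter.
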